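\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dr}{\mathfrak{d}}
\newcommand{\Rnm}{R_{\mathrm{nor}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Approximate Admissibility of\\
Convex Regularized Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares estimation of a Gaussian mean under a convex
constraint and a convex penalty. Extending a theorem of
\citet{Chatterjee}, \citet{CGZ} showed that no estimator improves on this
one by more than a universal factor at every parameter value. We give a
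short proof, based on the Cram\'er--Rao and Gaussian Poincar\'e
inequalities. It raises the lower bound on the best constant from
$6.05\times10^{-6}$ to $1/4$; the known upper bound is $1/2$. The earlier
proof tacitly takes the penalty to be bounded below. We show that this
hypothesis cannot simply be dropped, and we give a bound of optimal order
that holds for every convex penalty.
\end{abstract}

\section{Introduction}

In the Gaussian sequence model one observes $X\sim N(\theta,I_n)$ and wishes
to estimate $\theta$, which is known to lie in a nonempty closed convex set
$\Theta\subseteq\R^n$. Isotonic regression, ridge regression and the LASSO
all have the form
\begin{equation}\label{est}
 \widehat\theta(X;\Theta,f):=\argmin_{\alpha\in\Theta}
 \Big(\tfrac12\|X-\alpha\|^2+f(\alpha)\Big),
\end{equation}
where $f:\Theta\to\R$ is convex and $\|\cdot\|$ is the Euclidean norm. The
definition presupposes that the minimum is always attained, as it is when
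$f$ is lower semicontinuous. The choice $f\equiv0$ gives the least squares
estimator (LSE).

These estimators need not be admissible, but they have a weaker optimality
property. Write $R_\dr(\theta):=\E_\theta\|\dr(X)-\theta\|^2$ for the risk
of an estimator $\dr$, and $R(\theta)$ for the risk of \eqref{est}. The
estimator \eqref{est} is called \emph{$C$-admissible} over $\Theta$ if to
each $\dr$ there corresponds a point $\theta\in\Theta$ with
\[
 C\,R(\theta)\le R_\dr(\theta).
\]
\citet[Theorem 1.4]{Chatterjee} discovered that the LSE has this property
with a constant $C>0$ depending on neither $n$ nor $\Theta$.
\citet[Theorem 1.2]{CGZ} extended the result to penalized estimators and
obtained $C=6.05\times10^{-6}$. Their argument rests on a concentration
theorem for the loss, stability estimates for localized Gaussian widths, and
a small ball lower bound for the Bayes risk.

The simplest earlier proof that we know of is due to
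\citet[Corollary 1]{KPR}. They show that the LSE is locally minimax, up to a
constant, near any point where its bias is small, and they find an unbiased
point with Brouwer's theorem. They work with bounded parameter sets. They
remark that the method gives $C$ of order $10^{-3}$, and that it extends to
Lipschitz estimators whose risk is at least of parametric order.

This note gives a direct proof of the theorem of \citet{CGZ}, in the
following form. It uses no Gaussian widths, tail bounds, metric entropy,
testing arguments or fixed point theorem, and $\Theta$ may be unbounded.

\begin{theorem}\label{main}
Let $n\ge1$, let $\Theta\subseteq\R^n$ be closed and convex, and let
$f:\Theta\to\R$ be convex and bounded below. Then
$\widehat\theta(X;\Theta,f)$ is $C$-admissible over $\Theta$ for every
$0<C<1/4$.
\end{theorem}

The words ``bounded below'' do not appear in the statement of \citet{CGZ},
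but that statement is false if $f$ is left unrestricted. Indeed, take
\begin{equation}\label{example}
 \Theta=\R,\qquad f(\alpha)=\lambda\alpha .
\end{equation}
Then $\widehat\theta(X;\Theta,f)=X-\lambda$ has constant risk $1+\lambda^2$,
whereas $X$ has constant risk $1$. Hence $C\le1/(1+\lambda^2)$, and
$\lambda$ is arbitrary. The hypothesis is implicit in their argument: the
proof of their Lemma 2.2(2) treats $\inf_\Theta f$ as finite, and their
choice of $\theta^*$ in (3.6) needs the finiteness of a supremum that is
infinite in \eqref{example} when $\lambda\neq0$. Theorem \ref{general} below
covers the remaining penalties.

\subsection{Consequences for the normalized minimax risk}

Following \citet{CGZ}, put
\[
 \Rnm(\Theta;f):=\inf_\dr\,\sup_{\theta\in\Theta}
 \frac{R_\dr(\theta)}{R(\theta)},
\]
where $0/0$ is read as $1$. Let $C^*$ be the infimum of $\Rnm(\Theta;f)$
over all $n$, $\Theta$ and $f$ allowed in Theorem \ref{main}. Then
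\[
 \tfrac14\le C^*\le\tfrac12 .
\]
The first inequality is Theorem \ref{main}. The second was proved by
\citet[Section 4]{CGZ} using the LSE on a short interval. Thus $C^*$ is now
known to within a factor of two.

For an arbitrary penalty, what matters is the size of the linear term that
must be added to make it bounded below. Define
\begin{equation}\label{kappa}
 D:=\Big\{v\in\R^n:\inf_{\alpha\in\Theta}
 \big(f(\alpha)+\ip{v}{\alpha}\big)>-\infty\Big\},
 \qquad \kappa:=\inf_{v\in D}\|v\|.
\end{equation}

\begin{theorem}\label{general}
For every closed convex $\Theta\subseteq\R^n$ and every convex
$f:\Theta\to\R$, the number $\kappa$ is finite and
\[
 \Rnm(\Theta;f)\ge\frac{1}{4(1+\sqrt2\,\kappa)^2}.
\]
\end{theorem}

In \eqref{example} we have $\kappa=|\lambda|$ and
$\Rnm(\Theta;f)\le1/(1+\kappa^2)$. So for each value of $\kappa$ the bound
is optimal up to a universal factor.

\subsection{Proof sketch}

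Fix $\theta\in\Theta$ and use the sampling distribution of \eqref{est} at
$\theta$ as a prior. Let $V(\theta)$ be its total variance, and let
$F(\theta)$ be the expected minimum value in \eqref{est}. We show that
\begin{enumerate}
\item the prior average of $F$ is at most $F(\theta)+V(\theta)-R(\theta)/2$;
\item the prior average of $R_\dr$ is at least $V(\theta)/2$, for every $\dr$.
\end{enumerate}
The variance cancels in the combination $F-2R_\dr$. If $R_\dr\le CR$
everywhere with $C<1/4$, then averaging lowers this function by at least a
fixed amount, whichever $\theta$ we start from. This is impossible because
the function is bounded below.

Priors obtained by passing Gaussian noise through an optimization problem
already occur in \citet{Chatterjee} and \citet{CGZ}. The idea of approaching
admissibility through the variance of the estimator is due to \citet{KPR}.
The step that we believe to be new is the use of $F-2R_\dr$, which removes
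the need to locate an unbiased point or any other special center for the
prior.

Section \ref{risk} states the facts that we need about the estimator.
Theorems \ref{main} and \ref{general} are proved in Sections \ref{pmain} and
\ref{pgeneral}, and the facts from Section \ref{risk} are verified in
Section \ref{plemma}.

\section{Risk Properties of $\widehat\theta(X;\Theta,f)$}\label{risk}

From now on $Z\sim N(0,I_n)$ and $T(x):=\widehat\theta(x;\Theta,f)$. The
first order condition for \eqref{est} reads
\begin{equation}\label{foc}
 f(\alpha)\ge f(T(x))+\ip{x-T(x)}{\alpha-T(x)}
 \qquad\text{for all }\alpha\in\Theta .
\end{equation}
Take $\alpha=T(y)$ and add the same inequality with $x$ and $y$ exchanged.
This gives $\|T(x)-T(y)\|^2\le\ip{x-y}{T(x)-T(y)}$, and hence the classical
fact that $T$ is $1$-Lipschitz \citep{Moreau}.

For a random vector $Y$, write $\Var(Y):=\E\|Y-\E Y\|^2$. Let
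\[
 Y_\theta:=T(\theta+Z),\qquad V(\theta):=\Var(Y_\theta),
\]
so that $Y_\theta\in\Theta$ and $R(\theta)=\E\|Y_\theta-\theta\|^2$. By the
Lipschitz property, $R$ is finite and continuous, and
\begin{equation}\label{vn}
 V(\theta)\le\E\|T(\theta+Z)-T(\theta)\|^2\le n .
\end{equation}
When $f$ is bounded below we also define
\[
 M(x):=\min_{\alpha\in\Theta}\Big(\tfrac12\|x-\alpha\|^2+f(\alpha)\Big),
 \qquad F(\theta):=\E M(\theta+Z).
\]
The function $M$ is continuous, since $M(x)-\|x\|^2/2$ is finite and
concave. It lies between $\inf_\Theta f$ and a quadratic function, so $F$ is
finite and $F\ge\inf_\Theta f$.

\begin{lemma}\label{facts}
Suppose that $f$ is bounded below.
\begin{enumerate}
\item For every $\theta\in\Theta$,
\begin{equation}\label{descent}
 \E F(Y_\theta)\le F(\theta)+V(\theta)-\tfrac12R(\theta).
\end{equation}
\item If $R(\theta)>0$ for every $\theta\in\Theta$, then $\inf_\Theta R>0$.
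\end{enumerate}
\end{lemma}

The function $M$ is the envelope of \citet{Moreau}. Since $\theta-Y_\theta$
is an unbiased estimate of $\nabla F(\theta)$, inequality \eqref{descent} is
an instance of the usual one-step estimate for stochastic gradient descent.
We shall derive it directly from the definition of $M$. Part 2 is immediate
for compact $\Theta$.

\section{Proof of Theorem \ref{main}}\label{pmain}

We begin with the lower bound on the Bayes risk. It is a special case of
\citet[Corollary 1.3]{KO}, who obtain it from a strong data processing
inequality for the heat flow. We give a direct proof through the
Cram\'er--Rao inequality, whose use in admissibility problems goes back to
\citet{HL}. We need the Gaussian Poincar\'e inequality
\begin{equation}\label{poincare}
 \Var(h(Z))\le\E\|\nabla h(Z)\|^2,
\end{equation}
valid for locally Lipschitz $h:\R^n\to\R$ with $\E h(Z)^2<\infty$. (See
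\citet[Theorem 3.20]{BLM}; the passage from smooth to locally Lipschitz $h$
is by the usual approximation.)

\begin{lemma}\label{bayes}
For every estimator $\dr$ and every $\theta\in\Theta$,
\begin{equation}\label{lower}
 \E R_\dr(Y_\theta)\ge\tfrac12V(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y_\theta$. We may assume that $\E R_\dr(Y)<\infty$, so that $R_\dr$
is finite at some point. Gaussian likelihood ratios are square integrable,
and so $\E\|\dr(\alpha+Z)\|<\infty$ for all $\alpha\in\R^n$. As in any
exponential family, $g(\alpha):=\E\dr(\alpha+Z)$ is then smooth and may be
differentiated under the integral sign:
$\partial_jg_i(\alpha)=\E[\dr_i(\alpha+Z)Z_j]$.

Apply Bessel's inequality for the orthonormal system $1,Z_1,\dots,Z_n$ to
each $\dr_i(\alpha+Z)-\alpha_i$ and sum over $i$. This gives the
Cram\'er--Rao bound
\begin{equation}\label{cr}
 R_\dr(\alpha)\ge\|\alpha-g(\alpha)\|^2+\sum_{i=1}^n\|\nabla g_i(\alpha)\|^2,
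\end{equation}
which is trivial where $R_\dr(\alpha)=\infty$. In particular $g(Y)$ is
square integrable. Since $T$ is $1$-Lipschitz, \eqref{poincare} with
$h(z)=g_i(T(\theta+z))$ gives $\Var(g_i(Y))\le\E\|\nabla g_i(Y)\|^2$.
Averaging \eqref{cr} over the law of $Y$, we obtain
\[
 \E R_\dr(Y)\ge\Var(Y-g(Y))+\Var(g(Y))\ge\tfrac12\Var(Y),
\]
where the last step uses $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $0<C<1/4$, and suppose that some estimator $\dr$ satisfies $R_\dr<CR$
throughout $\Theta$. Then $R>0$ on $\Theta$, so $r:=\inf_\Theta R>0$ by
Lemma \ref{facts}(2). Put
\[
 \Psi:=F-2R_\dr .
\]
This function is finite on $\Theta$. It is also bounded below there, because
\eqref{descent} and \eqref{vn} give
\[
 \Psi(\theta)\ge F(\theta)-\tfrac12R(\theta)
 \ge\E F(Y_\theta)-V(\theta)\ge\inf_\Theta f-n .
\]
Now subtract twice \eqref{lower} from \eqref{descent}. Since
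$Y_\theta\in\Theta$, we get for every $\theta\in\Theta$
\[
 \inf_\Theta\Psi\le\E\Psi(Y_\theta)\le F(\theta)-\tfrac12R(\theta)
 \le\Psi(\theta)-\big(\tfrac12-2C\big)r .
\]
Taking the infimum over $\theta$ gives $(\frac12-2C)r\le0$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{general}}\label{pgeneral}

The set $D$ in \eqref{kappa} is convex, and by \eqref{foc} it contains
$T(x)-x$ for every $x$. In particular $\kappa<\infty$. If $0\in D$, the
claim is Theorem \ref{main}. Otherwise, by separation, there is a unit
vector $u$ with $\ip{w}{u}\ge\kappa$ for all $w\in D$.

Fix $v\in D$. The estimator with penalty $f+\ip{v}{\cdot}$ is $T(X-v)$, as
one sees by completing the square. Call its risk $R_v$. With $x=\theta+Z-v$
we have
\[
 \ip{T(x)-\theta}{u}=\ip{T(x)-x}{u}+\ip{Z-v}{u}\ge\ip{Z}{u}+\kappa-\|v\|,
\]
and therefore
\[
 R_v(\theta)\ge s_v:=\E\big[(Z_1+\kappa-\|v\|)_+^2\big]>0 .
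\]
Since $\|T(X)-T(X-v)\|\le\|v\|$, it follows that
\[
 \sqrt{R(\theta)}\le\sqrt{R_v(\theta)}+\|v\|
 \le\Big(1+\frac{\|v\|}{\sqrt{s_v}}\Big)\sqrt{R_v(\theta)}
 \qquad\text{for all }\theta\in\Theta .
\]
The penalty $f+\ip{v}{\cdot}$ is bounded below, so Theorem \ref{main}
applies to it and yields
\[
 \Rnm(\Theta;f)\ge\frac14\Big(1+\frac{\|v\|}{\sqrt{s_v}}\Big)^{-2}.
\]
Finally, let $\|v\|\to\kappa$ with $v\in D$. Then $s_v\to1/2$, and the
theorem follows. \qed

\section{Proof of Lemma \ref{facts}}\label{plemma}

\textbf{1.} Fix $\theta,\alpha\in\Theta$. The point $Y=Y_\theta$ attains the
minimum that defines $M(\theta+Z)$, and it is a candidate in the minimum
that defines $M(\alpha+Z)$. The penalty terms cancel, leaving
\begin{align*}
 M(\alpha+Z)-M(\theta+Z)
 &\le\tfrac12\|\alpha+Z-Y\|^2-\tfrac12\|\theta+Z-Y\|^2\\
 &=\tfrac12\|\alpha-Y\|^2-\tfrac12\|\theta-Y\|^2+\ip{Z}{\alpha-\theta}.
\end{align*}
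Taking expectations gives
\[
 F(\alpha)-F(\theta)\le
 \tfrac12\|\alpha-\E Y\|^2+\tfrac12V(\theta)-\tfrac12R(\theta).
\]
Integrating $\alpha$ against the law of $Y$ gives \eqref{descent}.

\medskip\noindent
\textbf{2.} Let $\rho:=\|T(0)\|+2$. On the compact set
$\{\theta\in\Theta:\|\theta\|\le\rho\}$ the function $R$ is continuous and
positive, and hence bounded away from zero. Suppose that $\|\theta\|>\rho$.
By rotation invariance, the event that $Z$ lies within distance $1$ of
$-\rho\theta/\|\theta\|$ has a probability $p>0$ that does not depend on
$\theta$. On this event,
\[
 \|Y_\theta\|\le\|T(0)\|+\|\theta+Z\|
 \le\|T(0)\|+\|\theta\|-\rho+1=\|\theta\|-1,
\]
so that $\|Y_\theta-\theta\|\ge1$. Thus $R(\theta)\ge p$. \qed

\end{document}
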